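\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cl}{\hat{\bc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the sparse oracle inequality\\ for regularized quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Levrard's sparse oracle inequality for the weighted Lasso $k$-means, with the same assumptions, regularization level, numerical constants and confidence. A multiple of a group norm is subtracted from the empirical process before the supremum is taken. The expected supremum is then exponentially small, and Markov's inequality finishes the argument. No Gaussian comparison theorem, concentration inequality for suprema, or peeling is needed. The proof also accounts for the dependence of the oracle on the sample when there are several optimal codebooks.
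\end{abstract}

\section{Introduction}

Consider a distribution $P$ on $\mathbb{R}^d$ and an integer $k\ge2$. A codebook is a vector $\bc=(c_1,\dots,c_k)$ of points of $\mathbb{R}^d$, and its distortion is
\[
R(\bc)=P\gamma(\bc,\cdot),\qquad \gamma(\bc,y)=\min_{j\le k}\|y-c_j\|^2 .
\]
Given the empirical measure $P_n$ of an i.i.d.\ sample $X_1,\dots,X_n$ from $P$, the $k$-means method minimizes $P_n\gamma(\bc,\cdot)$. In order to discard irrelevant coordinates, Sun, Wang and Fang \cite{SWF} added a group Lasso penalty to this criterion. The main theorem of Levrard \cite[Theorem 3.2]{L18} states that, under a margin condition, the penalized codebook is close to a sparse approximation of an optimal codebook, both in distortion and in the penalty norm.

The difficulty is to bound the increments of $(P-P_n)\gamma(\bc,\cdot)$ by the penalty norm, at all scales at once. In \cite{L18} the process is restricted to a ball of this norm and symmetrized. The signs are replaced by Gaussian variables, and Slepian's lemma bounds the expected supremum. The bounded difference inequality then gives a tail bound, and a peeling argument combines the radii. This scheme follows van de Geer \cite{vdG13}, who uses generic chaining for the comparison step. Bounds of the same form underlie later work on nonconvex Lasso estimators \cite{BP}. Maurer's vector contraction inequality \cite{Mau} can replace Slepian's lemma, but it leaves the concentration and peeling steps in place.

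We remove these steps as well, by using one random variable,
\[
Z=\max_{\bc}\big\{(P-P_n)(\gamma(\bc,\cdot)-\gamma(\ba,\cdot))-sJ(\bc)\big\},
\]
where $\ba$ is a fixed codebook and $J(\bc)$ is a group norm of $\bc-\ba$. Symmetrization and contraction leave the term $sJ$ unchanged. After these two operations the maximum is \emph{zero}, unless one of $d$ explicit random vectors has norm larger than $s$. Hence $\E Z$ decays like $e^{-s^2}$. Since $Z\ge0$, this first moment already gives the required tail bound.

Keeping a negative term inside a Rademacher supremum is a known idea. It is used with quadratic terms by Lecu\'e and Rigollet \cite{LR}, by Liang, Rakhlin and Sridharan \cite{LRS}, and by Kanade, Rebeschini and Va\v{s}kevi\v{c}ius \cite{KRV}. Our contraction step is the one-sign-at-a-time argument of Meir and Zhang \cite{MZ} and Maurer \cite{Mau}, which for a minimum needs no Khintchine inequality. The deterministic part follows \cite{vdG08,L18}, and the additive form of our bound lets us drop the case distinction made in \cite{L18}. Beyond elementary inequalities, the only result we quote is the classical centroid condition.

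Section \ref{sec:not} sets out the procedure and the assumptions. Section \ref{sec:res} states the two oracle inequalities and compares them with those of \cite{L18}. They are derived in Section \ref{sec:proofs} from one deviation bound, which is proved in the Appendix.

\section{Notation}\label{sec:not}

The setting is that of \cite{L18}. The distribution $P$ is supported in $C=\prod_{p=1}^d[-M_p,M_p]$. We take $M_p>0$, since a coordinate with $M_p=0$ can be skipped in every argument, and we set
\[
M=(M_1^2+\dots+M_d^2)^{1/2},\qquad m=\min_pM_p .
\]
Write $\M$ for the set of minimizers of $R$, and $\ell(\bc)=R(\bc)-\min R$ for the excess distortion. Codebooks carry the Euclidean norm of $\mathbb{R}^{kd}$, and $\bc^*(\bc)$ is a point of $\M$ nearest to $\bc$. The vector $\bc^{(p)}\in\mathbb{R}^k$ collects the $p$-th coordinates of the code points, and $S(\bc)=\{p:\bc^{(p)}\ne0\}$ is the support of $\bc$.

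Let $V_i(\bc)$ be the closed Voronoi cell of $c_i$, and let $N_{\bc}=\bigcup_{i\ne j}V_i(\bc)\cap V_j(\bc)$. The support of $P$ is assumed to have at least $k$ points; otherwise Assumption \ref{A2} below fails at $t=0$. The \emph{centroid condition} \cite[Theorem 4.1]{GL} then says the following. An optimal codebook has distinct code points, every cell of an associated Voronoi partition has positive mass, and every code point is the conditional mean of $P$ on its cell. In particular $\M\subset C^k$.

For possibly random weights $\hat w_1,\dots,\hat w_d$, the Lasso $k$-means codebook is
\[
\cl\in\argmin_{\bc\in C^k}\big\{P_n\gamma(\bc,\cdot)+\lambda I_{\hat w}(\bc)\big\},
\qquad I_{\hat w}(\bc)=\sum_{p=1}^d\hat w_p\|\bc^{(p)}\| .
\]
We use the three assumptions of \cite{L18}. In the second one the constant, which comes from \cite{L15}, is written out. There $\rho$ is the radius of a centered ball containing the support of $P$, while $B$ and $p_{\min}$ are the infima of $\|c_i^*-c_j^*\|$ and $P(V_i(\bc^*))$ over $\bc^*\in\M$ and $i\neq j$.

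\begin{ass}\label{A1}
If $\bc^*\in\M$, $\bc\in C^k$ and $S(\bc)\subsetneq S(\bc^*)$, then $\ell(\bc)>0$.
\end{ass}

\begin{ass}[Margin condition]\label{A2}
For some $r_0>0$, all $\bc^*\in\M$ and all $0\le t\le r_0$,
\[
P\{y:\dist(y,N_{\bc^*})\le t\}\le\frac{Bp_{\min}}{128\rho^2}\,t .
\]
\end{ass}

\begin{ass}[Weights concentration]\label{A3}
For some deterministic $w_p>0$ and some $0\le\kappa_1<1$, the event
$\Omega_w=\{\max_p|\hat w_p/w_p-1|\le\kappa_1\}$ has probability $1-r_1(n)$, where $r_1(n)\to0$.
\end{ass}

Call a constant $\kappa>0$ \emph{admissible} if, for $\bc\in C^k$ and $\bc^*\in\M$,
\begin{equation}\label{growth}
\|\bc-\bc^*\|^2\le\kappa\,\ell(\bc)
\qquad\text{whenever }\bc^*=\bc^*(\bc)\text{ or }S(\bc)\subsetneq S(\bc^*).
\end{equation}
A number larger than an admissible constant is admissible. The constant $\kappa_0$ of \cite{L18} is introduced there through the following existence statement, which we reprove in Section \ref{sec:growth}.

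\begin{prop}\label{P:growth}
Under Assumptions \ref{A1} and \ref{A2}, the set $\M$ is finite and an admissible constant exists.
\end{prop}

Finally, put $\|w_S\|^2=\sum_{p\in S}w_p^2$, $T=\max_pM_p/w_p$ and $u=\log\big(\|w\|^2\sqrt{n/\log(kd)}\big)$. The regularization levels of \cite{L18} are
\[
\lambda_0=8\sqrt{2\pi}\,T\sqrt{\frac{k\log(kd)}{n}},\qquad
\lambda_1=\lambda_1(x)=e\lambda_0\Big(1+\sqrt{\frac{u+x}{k\log(kd)}}\Big).
\]
Throughout, $x>0$, and $u+x\ge0$ so that $\lambda_1$ is defined. We also set
\[
K=(kd)^{2k}e^{u+x}\ge(kd)^{2k}.
\]

\section{Results}\label{sec:res}

\subsection{Slow rate for the distortion}

The first inequality needs no margin condition.

\begin{thm}\label{T:slow}
Under Assumption \ref{A3}, let $\lambda\ge\lambda_1(x)/(1-\kappa_1)$. With probability larger than $1-r_1(n)-e^{-x}$,
\[
\ell(\cl)\le\min_{\bc\in C^k}\big\{\ell(\bc)+2\lambda\,(I_w(\bc)\vee\lambda_0)\big\}.
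\]
\end{thm}

This is \cite[Theorem 3.1]{L18}, with the factor $3-\kappa_1$ lowered to $2$.

\subsection{Sparse approximation and fast rate for the distortion}

Given $\kappa_0$ and $\bc^*\in\M$, consider the minimizers of
\begin{equation}\label{oracle}
3R(\bc)+8\kappa_0\lambda^2\|w_{S(\bc)}\|^2\qquad\text{over }\bc\in C^k\text{ with }S(\bc)\subset S(\bc^*).
\end{equation}
They form a nonempty compact set, by lower semicontinuity. Fix one that is nearest to $\bc^*$ and call it $\bc^*_\lambda(\bc^*)$. The main theorem compares $\cl$ with the sparse approximation $\bc^*_\lambda=\bc^*_\lambda(\bc^*(\cl))$.

\begin{thm}\label{T:main}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, there is an admissible constant $\kappa_0$, depending only on $P$, $k$ and $C$, with the following property. If $\lambda\ge2\lambda_1(x)/(1-\kappa_1)$, then with probability larger than $1-r_1(n)-e^{-x}$,
\begin{equation}\label{main}
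\ell(\cl)+(1-\kappa_1)\lambda I_w(\cl-\bc^*_\lambda)
\le\Big(3\ell(\bc^*_\lambda)+8\kappa_0\lambda^2\|w_{S(\bc^*_\lambda)}\|^2\Big)\vee3\lambda\lambda_0 .
\end{equation}
More precisely, this conclusion holds
\begin{itemize}
\item[(i)] for every admissible $\kappa_0$, if $|\M|\le K$;
\item[(ii)] for every $\kappa_0\ge(1+hM/m)^2\kappa$, if $\kappa$ is admissible, $h\ge0$ and $|\M|\le Ke^{h^2}$.
\end{itemize}
\end{thm}

The first assertion is \cite[Theorem 3.2]{L18}. The right-hand side is printed there without brackets, and \eqref{main} is the stronger of the two possible readings.

Items (i) and (ii) concern the number $\bar N=|\M|/k!$ of optimal codebooks up to relabeling. The deviation bound of \cite{L18} is proved for a fixed codebook and then applied to $\bc^*_\lambda$, which depends on the sample. This is harmless when $\bar N=1$. In general that argument needs a union bound, which turns $e^{-x}$ into $\bar Ne^{-x}$. By (i) there is no loss when $\bar N\le(kd)^k$, nor, for fixed $P$ and $w$, when $n$ is large. By (ii) the remaining cases are covered by the choice of $\kappa_0$.

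When $|\M|>K$ we do not claim the stated confidence for the \emph{smallest} admissible constant, and the argument of \cite{L18} does not give it either. For every admissible $\kappa_0$ and every $\bar N$, however, our proof shows that \eqref{main} fails with probability at most
\begin{equation}\label{anykappa}
r_1(n)+\frac{|\M|}{20K}e^{-x}\le r_1(n)+\frac{\bar N}{20(kd)^k}e^{-x}.
\end{equation}
This is always smaller than the bound $r_1(n)+\bar Ne^{-x}$ obtained from that argument.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{P:growth}}\label{sec:growth}

We start with a local bound, as in \cite[Proposition 2.2]{L15}. Fix $\bc^*\in\M$ with Voronoi partition $(W_i)$, and put $b=\min_{i\ne j}\|c_i^*-c_j^*\|>0$ and $q=\min_iP(W_i)>0$. Assumption \ref{A2} gives $P(N_{\bc^*})=0$, so $Bp_{\min}\le bq$. Let $\delta=\|\bc-\bc^*\|$ satisfy $\delta\le\rho/5$ and $3\rho\delta/b\le r_0$. For $y\in W_i$ set $G(y)=\|y-c_i\|^2-\gamma(\bc,y)\ge0$. By the centroid condition,
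\[
\ell(\bc)=\sum_iP(W_i)\|c_i-c_i^*\|^2-PG\ge q\delta^2-PG .
\]
Suppose that $y\in W_i$, $\|y\|\le\rho$ and $G(y)>0$. Let $c_j$, $j\neq i$, be a code point of $\bc$ nearest to $y$. Replacing $c_l^*$ by $c_l$ changes its squared distance to $y$ by at most $(4\rho+\delta)\|c_l-c_l^*\|$. Taking $l=i$ and $l=j$, we get
\[
G(y)+\big(\|y-c_j^*\|^2-\|y-c_i^*\|^2\big)\le\sqrt2\,\delta(4\rho+\delta)\le6\rho\delta .
\]
The term in parentheses on the left is $2\|c_i^*-c_j^*\|$ times the distance from $y$ to the bisector of $c_i^*$ and $c_j^*$, and any segment from $y$ to this bisector meets $N_{\bc^*}$. Thus $G(y)\le6\rho\delta$ and $\dist(y,N_{\bc^*})\le3\rho\delta/b$. Assumption \ref{A2} yields $PG\le\frac{18}{128}q\delta^2$, hence $\ell(\bc)\ge q\delta^2/2$.

So every point of the compact set $\M$ is isolated, and $\M$ is finite. The first case of \eqref{growth} therefore holds, with some constant, on an open neighborhood of $\M$. The rest of $C^k$ is compact, and so is each of the finitely many sets $\{\bc\in C^k:S(\bc)\subsetneq S(\bc^*)\}$. On all these sets $\ell$ is continuous and positive, by Assumption \ref{A1} for the latter ones. Since $\|\bc-\bc^*\|$ is bounded, \eqref{growth} holds for $\kappa$ large enough. \qed

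\subsection{Proof of Theorem \ref{T:slow}}

Write $\nu(\bc)=(P-P_n)\gamma(\bc,\cdot)$. By the definition of $\cl$, every $\ba\in C^k$ satisfies
\begin{equation}\label{basic}
\ell(\cl)\le\ell(\ba)+\nu(\cl)-\nu(\ba)+\lambda\big(I_{\hat w}(\ba)-I_{\hat w}(\cl)\big).
\end{equation}
Both theorems rest on the following bound, proved in Section \ref{sec:dev}.

\begin{prop}\label{P:dev}
Fix $\ba\in C^k$ and $h\ge0$. Outside an event of probability at most $e^{-x-h^2}/(20K)$, all $\bc\in C^k$ satisfy
\[
\nu(\bc)-\nu(\ba)\le\frac{\lambda_1}{2}\big(I_w(\bc-\ba)+\lambda_0\big)+\frac{16hM}{\sqrt n}\|\bc-\ba\| .
\]
\end{prop}

Apply it with $h=0$ to a codebook $\ba$ attaining the minimum in Theorem \ref{T:slow}. On the resulting event intersected with $\Omega_w$, inequality \eqref{basic} and $\lambda_1\le(1-\kappa_1)\lambda$ give
\begin{align*}
\ell(\cl)-\ell(\ba)&\le\frac{(1-\kappa_1)\lambda}{2}\big(I_w(\cl)+I_w(\ba)+\lambda_0\big)
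+(1+\kappa_1)\lambda I_w(\ba)-(1-\kappa_1)\lambda I_w(\cl)\\
&\le2\lambda\,(I_w(\ba)\vee\lambda_0),
\end{align*}
as claimed. \qed

\subsection{Proof of Theorem \ref{T:main}}

It is enough to prove (ii). Indeed, (i) is the case $h=0$, and the first assertion follows from Proposition \ref{P:growth} with $h=\sqrt{\log|\M|}$.

Apply Proposition \ref{P:dev} with parameter $h$ to each nonzero codebook of the form $\bc^*_\lambda(\bc^*)$, $\bc^*\in\M$, and with parameter $0$ to the zero codebook. These codebooks are deterministic, and $|\M|\le Ke^{h^2}$, so the exceptional events have total probability at most $e^{-x}/10$. We work outside them, on $\Omega_w$. Set
\[
\bc^*=\bc^*(\cl),\quad \ba=\bc^*_\lambda(\bc^*),\quad S=S(\ba),\quad\Delta=\cl-\ba,\quad\mu=(1-\kappa_1)\lambda,
\]
and let $A=\ell(\cl)+\mu I_w(\Delta)$ be the left-hand side of \eqref{main}.

If $S=S(\bc^*)$, then $\bc^*$ also minimizes \eqref{oracle}, and so $\ba=\bc^*$. Otherwise $S\subsetneq S(\bc^*)$. Either way, \eqref{growth} gives
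\begin{equation}\label{dist}
\|\Delta\|\le\|\cl-\bc^*\|+\|\ba-\bc^*\|\le\sqrt{\kappa\ell(\cl)}+\sqrt{\kappa\ell(\ba)} .
\end{equation}
The triangle and Cauchy--Schwarz inequalities bound the penalty term of \eqref{basic}:
\[
\lambda\big(I_{\hat w}(\ba)-I_{\hat w}(\cl)\big)
\le(1+\kappa_1)\lambda\sum_{p\in S}w_p\|\Delta^{(p)}\|-\mu\sum_{p\notin S}w_p\|\Delta^{(p)}\|
\le2\lambda\|w_S\|\|\Delta\|-\mu I_w(\Delta).
\]
For the stochastic term, note that $\lambda_1\le\mu/2$. If $\ba\ne0$, we also have $\lambda\|w_S\|\ge8T\|w_S\|/\sqrt n\ge8m/\sqrt n$. So, whether or not $\ba=0$,
\[
\nu(\cl)-\nu(\ba)\le\frac\mu4I_w(\Delta)+\frac{\lambda\lambda_0}4+\frac{2hM}{m}\lambda\|w_S\|\|\Delta\| .
\]
Insert these two bounds in \eqref{basic} and use \eqref{dist}. With $D=\sqrt{\kappa_0}\,\lambda\|w_S\|$, we obtain
\[
A\le\ell(\ba)+\frac\mu4I_w(\Delta)+\frac{\lambda\lambda_0}4+2D\sqrt{\ell(\cl)}+2D\sqrt{\ell(\ba)} .
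\]
The last two terms are at most $\ell(\cl)/4+4D^2$ and $\ell(\ba)+D^2$ respectively. Therefore $\frac34A\le2\ell(\ba)+5D^2+\frac14\lambda\lambda_0$, that is,
\[
A\le\frac89\Big(3\ell(\ba)+\frac{15}2D^2\Big)+\frac19\,(3\lambda\lambda_0).
\]
A convex combination of two numbers is at most their maximum, which proves \eqref{main}.

For \eqref{anykappa}, run the same argument with $h=0$ and $\kappa=\kappa_0$, applying Proposition \ref{P:dev} only to the at most $|\M|$ codebooks $\bc^*_\lambda(\bc^*)$. \qed

\section{Appendix}

Below, $\eps$, $\eps_i$ and $\eps_{ij}$ denote independent uniform signs, independent of the sample.

\subsection{Proof of Proposition \ref{P:dev}}\label{sec:dev}

The following lemma, proved in Section \ref{sec:min}, removes the minimum from the contrast. With an extra factor $\sqrt2$ in front of the sum, it is a special case of \cite[Lemma 7]{Mau}.

\begin{lem}\label{L:min}
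For continuous functions $\psi,g_1,\dots,g_k$ on $C^k$,
\[
\E\max_{\bc}\Big\{\psi(\bc)+\eps\min_jg_j(\bc)\Big\}\le\E\max_{\bc}\Big\{\psi(\bc)+\sum_j\eps_jg_j(\bc)\Big\}.
\]
\end{lem}

Put $s_0=\lambda_1\sqrt n/(32T)$ and $s=s_0+h$. By the definition of $\lambda_1$,
\begin{equation}\label{s0}
s_0^2=\frac{\pi e^2}{8}\Big(\sqrt{k\log(kd)}+\sqrt{u+x}\Big)^2\ge\frac52\big(k\log(kd)+u+x\big)\ge1 .
\end{equation}
Define
\[
J(\bc)=\frac{16}{\sqrt n}\sum_pM_p\|\bc^{(p)}-\ba^{(p)}\|,\qquad
Z=\max_{\bc\in C^k}\big\{\nu(\bc)-\nu(\ba)-sJ(\bc)\big\}.
\]
Taking $\bc=\ba$ shows that $Z\ge0$. We have $s_0J(\bc)\le\frac{\lambda_1}2I_w(\bc-\ba)$ because $M_p\le Tw_p$, and $J(\bc)\le16M\|\bc-\ba\|/\sqrt n$ by Cauchy--Schwarz. It is therefore enough to bound $\mathbb{P}(Z>\lambda_0\lambda_1/2)$.

\medskip\noindent\emph{Symmetrization and contraction.}
Let $f_{\bc}=\gamma(\bc,\cdot)-\gamma(\ba,\cdot)$, and let $(X_i')$ be an independent copy of the sample. Then
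\begin{align}
\E Z&\le\E\max_{\bc}\Big\{\frac1n\sum_i\eps_i\big(f_{\bc}(X_i')-f_{\bc}(X_i)\big)-sJ(\bc)\Big\}\notag\\
&\le\E\max_{\bc}\Big\{\frac2n\sum_i\eps_if_{\bc}(X_i)-sJ(\bc)\Big\}\notag\\
&\le\E\max_{\bc}\Big\{\frac2n\sum_{i,j}\eps_{ij}\big(\|X_i-c_j\|^2-\|X_i-a_j\|^2\big)-sJ(\bc)\Big\}.\label{sym}
\end{align}
The first line uses Jensen's inequality and the exchangeability of $X_i$ and $X_i'$. The second splits the maximum in two and gives half of $sJ$ to each sample. In the third, the terms $\eps_i\gamma(\ba,X_i)$ and $\eps_{ij}\|X_i-a_j\|^2$ are centered and do not depend on $\bc$, so they do not affect the expectations. Lemma \ref{L:min} is applied for $i=1,\dots,n$ in turn, with $g_j(\bc)=\frac2n\|X_i-c_j\|^2$, conditionally on the sample and on all the other signs.

\medskip\noindent\emph{A pointwise bound.}
Set
\[
U_{jp}=\frac1{\sqrt n}\sum_i\eps_{ij}\frac{X_i^{(p)}}{M_p},\qquad
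U_{j0}=\frac1{\sqrt n}\sum_i\eps_{ij},\qquad
\xi_{jp}=\frac{|U_{jp}|+|U_{j0}|}4,
\]
and $\Xi=\max_{1\le p\le d}(\sum_j\xi_{jp}^2)^{1/2}$. Since $|c_j^{(p)}+a_j^{(p)}|\le2M_p$, the random sum in \eqref{sym} equals
\[
\frac2n\sum_{j,p}\big(c_j^{(p)}-a_j^{(p)}\big)\sum_i\eps_{ij}\big(c_j^{(p)}+a_j^{(p)}-2X_i^{(p)}\big)
\le\frac{16}{\sqrt n}\sum_{j,p}M_p\big|c_j^{(p)}-a_j^{(p)}\big|\,\xi_{jp}\le\Xi\,J(\bc).
\]
As $0\le J\le32\sqrt k\,M^2/\sqrt n$ on $C^k$, it follows that
\begin{equation}\label{EZ}
\E Z\le\frac{32\sqrt k\,M^2}{\sqrt n}\,\E(\Xi-s)_+ .
\end{equation}

\medskip\noindent\emph{Markov's inequality.}
Condition on the sample. Each $U=U_{jp}$, $0\le p\le d$, satisfies $\E e^{tU}\le e^{t^2/2}$ for all real $t$, because $\cosh t\le e^{t^2/2}$. With an independent standard normal variable $g$, this gives the usual estimate
\[
\E e^{U^2/4}=\E e^{gU/\sqrt2}\le\E e^{g^2/4}=\sqrt2 .
\]
By convexity of $t\mapsto e^{t^2}$ we get $\E e^{\xi_{jp}^2}\le\sqrt2$. For fixed $p$ the variables $\xi_{1p},\dots,\xi_{kp}$ are conditionally independent. Hence $\E e^{\Xi^2}\le d\,2^{k/2}\le(kd)^{k/2}$, conditionally and thus unconditionally. Since $s\ge1$,
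\[
2(\Xi-s)_+\le(\Xi^2-s^2)_+\le e^{\Xi^2-s^2}.
\]
Combine this with \eqref{EZ}, and use $\lambda_1/2\ge16T/\sqrt n$, $M\le T\|w\|$ and \eqref{s0}. Markov's inequality gives
\begin{align*}
\mathbb{P}\Big(Z>\frac{\lambda_0\lambda_1}2\Big)
&\le\frac{\sqrt k\,T\|w\|^2}{\lambda_0}(kd)^{k/2}e^{-s^2}
=\frac{e^u}{8\sqrt{2\pi}}(kd)^{k/2}e^{-s^2}\\
&\le\frac1{20}(kd)^{-2k}e^{-\frac32(u+x)}e^{-x-h^2}\le\frac{e^{-x-h^2}}{20K},
\end{align*}
which completes the proof. \qed

\subsection{Proof of Lemma \ref{L:min}}\label{sec:min}

For $\sigma=\pm1$, let $\bc_\sigma$ maximize $\psi+\sigma\min_jg_j$. Choose $l$ with $g_l(\bc_{-1})=\min_jg_j(\bc_{-1})$. Then $\sigma\min_jg_j(\bc_\sigma)\le\sigma g_l(\bc_\sigma)$ for both values of $\sigma$. So the left-hand side of the lemma is at most
\[
\E\big\{\psi(\bc_{\eps_l})+\eps_lg_l(\bc_{\eps_l})\big\}
=\E\Big\{\psi(\bc_{\eps_l})+\sum_j\eps_jg_j(\bc_{\eps_l})\Big\},
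\]
where the equality holds because the signs $\eps_j$, $j\ne l$, are centered and independent of $\eps_l$. The last expectation is at most the right-hand side of the lemma. \qed

\end{document}
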